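\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\z}{\mathrm{z}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bpi}{\overline{\pi}}

\title{The exact inefficiency of Markov chain Monte Carlo\\ with an estimated likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the likelihood in a Metropolis--Hastings algorithm is replaced by an unbiased estimator, the number of Monte Carlo samples is usually chosen by minimizing an upper bound on the asymptotic variance. This bound comes from a slower auxiliary chain and requires the noise to have the same distribution at all parameter values. We give an exact expression for the asymptotic variance of the algorithm itself, for general targets and proposals and any non-negative unbiased estimator. It is the asymptotic variance of a chain on the parameter space alone, plus a series. If the mean absolute relative error of the estimator is at most $2\delta<2$, the terms of the series decay geometrically at rate $2\delta/(1+\delta)$, whatever the target and proposal, and this rate cannot be improved. We apply the result to small noise, and to the optimal tuning of random walk proposals on log-concave posteriors that need not have product form.
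\end{abstract}

\noindent\textit{Keywords:} Asymptotic variance, Intractable likelihood, Jump chain, Metropolis--Hastings algorithm, Pseudo-marginal algorithm.

\section{Introduction}

The pseudo-marginal algorithm samples from a posterior distribution using only unbiased estimates of the likelihood \citep{B03,AR09}. More precise estimates cost more, but tend to reduce the integrated autocorrelation time, or inefficiency, of the chain. Tuning the algorithm therefore requires knowing how the inefficiency depends on the noise in the estimator.

\citet{P12} computed the inefficiency when the proposal is the posterior itself and the noise distribution does not depend on the parameter. Keeping the second assumption, \citet{D15} treated general proposals. Their main theorem is an exact expression for the inefficiency of a slower chain, and hence an upper bound for the algorithm. They caution that their lower bounds concern only the slower chain, and they leave as conjectures the limits of the true inefficiency for small steps and in high dimensions.

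Later work has mostly sought further inequalities. \citet{AV15,AV16} order the inefficiencies of different estimators, and \citet{DL18} give conditions for finiteness. \citet{A22} and \citet{S24} obtain upper bounds from the spectral gap of the chain that uses the exact likelihood, and \citet{S24} also has a lower bound involving the second moment of the noise. \citet{P26} tunes autoregressive proposals by minimizing an upper bound. A second approach replaces the chain by a weak limit, for product targets of large dimension \citep{S15} or for large samples \citep{S21}.

Our article gives an expression for the inefficiency of the pseudo-marginal chain itself. The noise may depend on the parameter in any way, and only unbiasedness is assumed. The theorem of \citet{D15} is recovered term by term as a special case. The series in our expression converges at a rate controlled by the noise alone, and we find the best such rate. Its first term gives upper and lower bounds, and its first few terms determine the inefficiency to a prescribed relative accuracy, uniformly over targets and proposals.

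We draw two consequences. First, Gaussian log-likelihood noise with small standard deviation $\sigma$ typically raises the inefficiency by an amount of order $\sigma^2$, which we compute, whereas the bound of \citet{D15} rises by an amount of order $\sigma$. Second, we prove their two conjectured limits for smooth strongly log-concave targets. In particular, the tuning of \citet{S15} asymptotically minimizes the actual computing time for the posterior mean, without any product structure.

\section{Metropolis--Hastings method with parameter-dependent noise}

Let $\pi$ be a positive density on $\Theta\subseteq\mathbb{R}^d$ with respect to Lebesgue or counting measure, and let $q(\theta,\vartheta)$ be a proposal density. We allow $\int_\Theta q(\theta,\vartheta)\rd\vartheta<1$; the missing mass represents proposals outside $\Theta$, which are rejected. The exact kernel $Q_\ex$ accepts with probability $\alpha_\ex=\min(1,r)$, where
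\[
r=r(\theta,\vartheta)=\pi(\vartheta)q(\vartheta,\theta)/\{\pi(\theta)q(\theta,\vartheta)\}.
\]
We assume that $\varrho_\ex(\theta)=\int q\,\alpha_\ex\,\rd\vartheta>0$ for all $\theta$.

Let $W_\theta\ge0$ be the ratio of the estimated to the true likelihood at $\theta$, with distribution $g_\theta$ and mean one. From $x=(\theta,w)$, the pseudo-marginal kernel $Q$ proposes $x'=(\vartheta,w')$, with $\vartheta\sim q(\theta,\cdot)$ and $w'\sim g_\vartheta$, and accepts with probability $\min(1,rw'/w)$. It is reversible with respect to $\bpi(\rd x)=\pi(\rd\theta)\,w\,g_\theta(\rd w)$. We write
\[
\alpha_w(\theta,\vartheta)=E\min(1,rW_\vartheta/w),\qquad
\varrho_Q(\theta,w)=\int q\,\alpha_w\,\rd\vartheta>0 .
\]
The size of the noise will be measured by
\begin{equation}\label{eq:delta}
\delta(\theta)=\tfrac12E|W_\theta-1|=1-E\min(W_\theta,1),\qquad
\lambda(\theta)=\frac{2\delta(\theta)}{1+\delta(\theta)} .
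\end{equation}
Unbiasedness alone ensures that both numbers lie in $[0,1)$.

For a $\nu$-reversible kernel $\Pi$ and a non-zero $h\in L^2(\nu)$ with $\nu(h)=0$, the inefficiency is
\[
\IF(h,\Pi)=\lim_{n\to\infty}\frac{\var\{\sum_{i=1}^nh(X_i)\}}{n\,\nu(h^2)}\in[0,\infty],
\]
where $(X_i)$ is the stationary chain. Throughout, $h$ is a function of $\theta$ with $\pi(h)=0$, and until Section~\ref{sec:app} we take $\pi(h^2)=1$.

To state the earlier result, suppose that $g_\theta=g$ for all $\theta$. Put $\pi_\z(\rd w)=wg(\rd w)$ and $\varrho_\z(w)=E\min(1,W/w)$, where $W\sim g$. Let $Q^*$ have the same proposal as $Q$ but acceptance probability $\alpha_\ex\min(1,w'/w)$. Under ergodicity and finiteness conditions, Theorem~1 and Proposition~2 of \citet{D15} give $\IF(h,Q)\le\IF(h,Q^*)$ and
\begin{multline}\label{eq:old}
\IF(h,Q^*)=\frac{1+\IF(h,Q_\ex)}{\pi_\z(\varrho_\z)}-1\\
+2\pi(h^2/\varrho_\ex)\Big\{\pi_\z(1/\varrho_\z)-\frac1{\pi_\z(\varrho_\z)}\Big\}
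\sum_{n=0}^\infty\phi_n(h/\varrho_\ex,\widetilde Q_\ex)\,\phi_n(1/\varrho_\z,\widetilde Q_\z).
\end{multline}
Here $\phi_n$ is the autocorrelation at lag $n$, $Q_\z$ is the independence sampler with target $\pi_\z$ and proposal $g$, and a tilde denotes the jump kernel, which governs the accepted states.

\section{Main results}

\subsection{Outline}

The kernel $Q^*$ is itself a pseudo-marginal kernel, with proposal $q\alpha_\ex$, and its exact kernel is again $Q_\ex$. Hence no upper bound depending only on $h$, $Q_\ex$ and $g$ can improve on \eqref{eq:old}. An exact expression must also record how the noise interacts with the ratio $r$. We do this through the averaged kernel $Q_\av$ on $\Theta$, which has proposal $q$ and acceptance probability
\begin{equation}\label{eq:av}
\alpha_\av(\theta,\vartheta)=\int\alpha_w(\theta,\vartheta)\,w\,g_\theta(\rd w)=E\min(W_\theta,rW_\vartheta),
\end{equation}
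the two variables being independent. This kernel is $\pi$-reversible. The probability \eqref{eq:av} is the conditional acceptance rate studied by \citet{AV16}.

We express $\IF(h,Q)$ as $\IF(h,Q_\av)$ plus a correction, and control the correction by showing that the noise is forgotten quickly along accepted moves. The proofs for this section are in Appendix~1.

\subsection{Inefficiency of the averaged chain}

If $\Pi$ is a self-adjoint contraction on a Hilbert space and $e(h,\Pi)$ is its spectral measure at $h$, with total mass $\|h\|^2$, then
\begin{equation}\label{eq:var}
V(h,\Pi)=\int\frac{e(h,\Pi)(\rd t)}{1-t}=\sup_u\{2\langle h,u\rangle-\langle u,(I-\Pi)u\rangle\}.
\end{equation}
Both sides may be infinite, and $u$ may be restricted to any dense subspace. For a $\nu$-reversible kernel, $V(h,\Pi)=\nu(h^2)\{1+\IF(h,\Pi)\}/2$. See \citet{KV86}, \citet{C90} and \citet[Section~4]{AV16}.

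The accepted moves of $Q$ at stationarity are described by the symmetric measure
\[
c(\rd x,\rd x')=\min\{\pi(\theta)q(\theta,\vartheta)w,\ \pi(\vartheta)q(\vartheta,\theta)w'\}\,g_\theta(\rd w)g_\vartheta(\rd w')\,\rd\theta\,\rd\vartheta .
\]
Its marginal in $x$ is $\mu=\varrho_Q\bpi$, so that $c(\rd x,\rd x')=\mu(\rd x)\widetilde Q(x,\rd x')$. Its marginal in $(\theta,\vartheta)$ has density $c_\av=\pi q\alpha_\av$. Define
\[
Du(x,x')=u(x)-u(x'),\qquad [F,G]=\frac12\int FG\,\rd c .
\]
Then $[Du,Du]=\langle u,(I-Q)u\rangle_{\bpi}$. For a function of $\theta$ alone, this also equals $\langle u,(I-Q_\av)u\rangle_\pi$.

A \emph{flow} for $h$ is an antisymmetric function $J(\theta,\vartheta)$ such that $[J,J]<\infty$ and $\int q\,\alpha_\av J\,\rd\vartheta=h(\theta)$ almost everywhere. Let $\mathcal G$ be the closure in $L^2(c)$ of the functions $Du$, where $u$ is bounded and depends only on $\theta$. The next lemma is Thomson's principle \citep{DS84}.

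\begin{lemma}\label{lem:flow}
A flow for $h$ exists if and only if $V(h,Q_\av)<\infty$. In that case $\mathcal G$ contains exactly one flow $F$. It satisfies $[F,F]=V(h,Q_\av)$, and $[J,J]=[F,F]+[J-F,J-F]$ for every flow $J$.
\end{lemma}

If the Poisson equation $(I-Q_\av)f=h$ has a solution in $L^2(\pi)$, then $F=f(\theta)-f(\vartheta)$. For any flow $J$, we define the residual
\begin{equation}\label{eq:eta}
\eta_J(\theta,w)=\frac{h(\theta)-\int q\,\alpha_wJ\,\rd\vartheta}{\varrho_Q(\theta,w)}
=\frac{\int q\,(\alpha_\av-\alpha_w)J\,\rd\vartheta}{\varrho_Q(\theta,w)},
\end{equation}
and we write $\eta=\eta_F$.

\subsection{The noise along accepted moves}

Given that a move from $\theta$ to $\vartheta$ is accepted, the old and new values of the noise have the distribution $m$ below. The constants in the following inequality do not depend on $r$, which is why our results hold uniformly over targets and proposals.

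\begin{lemma}\label{lem:edge}
Let $g$ and $g'$ be distributions on $[0,\infty)$ with mean one, and let $\delta$ and $\delta'$ be the corresponding values in \eqref{eq:delta}. For $0<r<\infty$, define the probability measures
\[
m(\rd w,\rd w')\propto\min(w,rw')g(\rd w)g'(\rd w'),\qquad \nu(\rd w)\propto\min(w,1)g(\rd w),
\]
and define $\nu'$ similarly from $g'$. For bounded functions $u(w)$ and $v(w')$,
\begin{equation}\label{eq:edge}
\var_m(u+v)\ \ge\ \frac{1-\delta}{1+\delta}\,E_m[\{u-\nu(u)\}^2]+\frac{1-\delta'}{1+\delta'}\,E_m[\{v-\nu'(v)\}^2].
\end{equation}
\end{lemma}

The proof starts from a minorization similar to the one used by \citet{DL18} for the jump chain of an independence sampler. For a function $u(\theta,w)$, let $u^\circ$ be $u$ minus its conditional mean given $\theta$ under $\mu$. Integrating \eqref{eq:edge} gives a Poincar\'e inequality for the noise.

\begin{proposition}\label{prop:poinc}
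For any bounded $u(\theta,w)$, any measurable $J(\theta,\vartheta)$ and either choice of sign,
\[
\frac12\int\{u(x)\pm u(x')-J(\theta,\vartheta)\}^2\,\rd c\ \ge\ \mu\{(1-\lambda)(u^\circ)^2\}.
\]
\end{proposition}

\subsection{Inefficiency of the pseudo-marginal chain}

Let $\mathcal H=\{u\in L^2(\mu):u=u^\circ\}$. The squared distance from $Du$ to $\mathcal G$,
\[
S(u)=\min_{G\in\mathcal G}\,[Du-G,Du-G],
\]
is a quadratic form on $L^2(\mu)$ with $0\le S(u)\le2\mu(u^2)$. We define the self-adjoint operator $T$ on $\mathcal H$ by
\[
\langle u,Tu\rangle_\mu=\mu(u^2)-S(u).
\]
Applying $T$ amounts to solving one Poisson equation on $\Theta$ and making one jump. Indeed, if $f\in L^2(\pi)$ solves
\[
(I-Q_\av)f(\theta)=\int(I-Q)u(\theta,w)\,w\,g_\theta(\rd w),
\]
then $Df$ is the projection of $Du$ on $\mathcal G$, and so $Tu=f+\widetilde Q(u-f)$. In the language of linear algebra, $I-T$ is a Schur complement of $I-\widetilde Q$ and $T$ is a two-grid iteration.

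\begin{theorem}\label{th:main}
Let the noise distributions $g_\theta$ be arbitrary. If $\IF(h,Q_\av)$ or $\bpi(h^2/\varrho_Q)$ is infinite, then so is $\IF(h,Q)$. Otherwise $\eta\in\mathcal H$ and
\begin{equation}\label{eq:main}
\IF(h,Q)=\IF(h,Q_\av)+2\sum_{n=0}^\infty\langle\eta,T^n\eta\rangle_\mu ,
\end{equation}
where the series converges in $[0,\infty]$. Moreover,
\begin{enumerate}
\item[(i)] $|\langle u,Tu\rangle_\mu|\le\mu(\lambda u^2)$ for all $u\in\mathcal H$, so that $\|T\|\le\sup_\theta\lambda(\theta)$;
\item[(ii)] the correction satisfies
\begin{equation}\label{eq:two}
2\mu\Big(\frac{\eta^2}{1+\lambda}\Big)\le\IF(h,Q)-\IF(h,Q_\av)\le2\mu\Big(\frac{\eta^2}{1-\lambda}\Big);
\end{equation}
\item[(iii)] for each $\delta\in(0,1)$, there is a sequence of examples with $\sup_\theta\delta(\theta)=\delta$ along which
\[
\frac{\IF(h,Q)-\IF(h,Q_\av)}{2\mu(\eta^2)}\to\frac{1+\delta}{1-\delta},\qquad \|T\|\to\frac{2\delta}{1+\delta}.
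\]
\end{enumerate}
\end{theorem}

Thus the rate in (i) and the upper constant in \eqref{eq:two} are optimal. We do not claim this for the lower constant. The necessity of $\bpi(h^2/\varrho_Q)<\infty$ is already contained in Proposition~2 of \citet{D15}. The bound on $T$ requires no spectral gap for $Q$, $\widetilde Q$ or $Q_\ex$.

\begin{remark}\label{rem:old}
Equation \eqref{eq:old} is the special case of \eqref{eq:main} with $g_\theta=g$ and proposal $q\alpha_\ex$. Here $r=1$, so $\alpha_w=\varrho_\z(w)$ and
\[
I-Q_\av=\pi_\z(\varrho_\z)(I-Q_\ex),\qquad
\eta=\frac h{\varrho_\ex}\Big\{\frac1{\varrho_\z}-\frac1{\pi_\z(\varrho_\z)}\Big\}.
\]
The jump kernel is $\widetilde Q_\ex\otimes\widetilde Q_\z$. It preserves the functions of $\theta$, so $Du$ is orthogonal to $\mathcal G$ for $u\in\mathcal H$, and $T=\widetilde Q_\ex\otimes\widetilde Q_\z$ on $\mathcal H$. The two series therefore agree term by term.
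\end{remark}

\subsection{Bounds on the inefficiency}

The first part of the next corollary avoids solving any Poisson equation. The second applies the classical Chebyshev acceleration to the series. Let $\mathcal C_n$ be the Chebyshev polynomial of the first kind of degree $n$.

\begin{corollary}\label{cor:bounds}
In the setting of Theorem~\ref{th:main},
\begin{enumerate}
\item for every $u\in L^2(\pi)$ and every flow $J$,
\begin{equation}\label{eq:trial}
2\pi(hu)-[Du,Du]\le V(h,Q)\le[J,J]+\mu\{\eta_J^2/(1-\lambda)\};
\end{equation}
\item if $\IF(h,Q)<\infty$ and $\lambda(\theta)\le\bar\lambda\in(0,1)$ for all $\theta$, then the polynomial
\[
p_k(t)=\{1-\mathcal C_{2k+1}(t/\bar\lambda)/\mathcal C_{2k+1}(1/\bar\lambda)\}/(1-t)
\]
satisfies
\begin{equation}\label{eq:cheb}
\big|\IF(h,Q)-\IF(h,Q_\av)-2\langle\eta,p_k(T)\eta\rangle_\mu\big|
\le\frac{\IF(h,Q)-\IF(h,Q_\av)}{\mathcal C_{2k+1}(1/\bar\lambda)} .
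\end{equation}
\end{enumerate}
\end{corollary}

By homogeneity, \eqref{eq:trial} holds for any value of $\pi(h^2)$. As $p_k$ has degree $2k$, the approximation in \eqref{eq:cheb} needs only $\eta,T\eta,\dots,T^k\eta$, and so only $k+1$ Poisson equations on $\Theta$.

\subsection{Results under a Gaussian assumption}

Suppose that $\log W_\theta\sim\mathcal N\{-\sigma^2(\theta)/2;\sigma^2(\theta)\}$, and let $\Phi$ be the standard normal distribution function. Then $\delta(\theta)=2\Phi\{\sigma(\theta)/2\}-1$ and, with $\tau^2=\sigma^2(\theta)+\sigma^2(\vartheta)$,
\[
\alpha_\av=\Phi(\tau^{-1}\log r-\tau/2)+r\,\Phi(-\tau^{-1}\log r-\tau/2).
\]
Hence $Q_\av$ is the penalty method of \citet{CD99}. Table~\ref{tab} gives the constants at the noise levels singled out by \citet{D15}. For example, if $\sigma(\theta)\le1.2$ everywhere, then three Poisson equations on $\Theta$ determine any finite $\IF(h,Q)$ to within $1.1\%$, for every target and proposal.

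\begin{table}[ht]
\centering
\caption{Rounded constants in \eqref{eq:two} and relative error bounds in \eqref{eq:cheb} for Gaussian noise.}\label{tab}
\medskip
\begin{tabular}{cccccc}
$\sup_\theta\sigma(\theta)$&$\bar\lambda$&$1/(1+\bar\lambda)$&$1/(1-\bar\lambda)$&error, $k=1$&error, $k=2$\\
0.92&0.52&0.66&2.10&0.045&0.004\\
1.20&0.62&0.62&2.65&0.085&0.010\\
1.68&0.75&0.57&3.99&0.182&0.037
\end{tabular}
\end{table}

\begin{assumption}\label{as:gauss}
For every $\theta$, $\log W_\theta\sim\mathcal N(-\sigma^2/2;\sigma^2)$.
\end{assumption}

As $\sigma\to0$, the ratio of the two bounds in \eqref{eq:two} tends to one, which yields the exact cost of a small noise. Let $c_0=\pi q\alpha_\ex$, let $F_0$ be the flow of Lemma~\ref{lem:flow} for $\sigma=0$, and put
\[
h_\downarrow(\theta)=\int_{r<1}q\,\alpha_\ex F_0\,\rd\vartheta,\qquad
\Omega(t)=\frac12\iint_{|\log r|\le t}F_0^2\,c_0\,\rd\theta\,\rd\vartheta .
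\]

\begin{corollary}\label{cor:small}
Under Assumption~\ref{as:gauss}, suppose that $\IF(h,Q_\ex)<\infty$ and that $r\ne1$ almost everywhere under $c_0$. Then $\IF(h,Q)=\IF(h,Q_\ex)+o(\sigma)$ as $\sigma\to0$. If, in addition, $\Omega(t)/t\to\omega<\infty$ as $t\downarrow0$, then
\[
\IF(h,Q)=\IF(h,Q_\ex)+\sigma^2\{\omega+2\pi(h_\downarrow^2/\varrho_\ex)\}+o(\sigma^2).
\]
\end{corollary}

In contrast, the bound \eqref{eq:old} exceeds $\IF(h,Q_\ex)$ by at least $1/\{2\Phi(-\sigma/\surd2)\}-1$, which is of order $\sigma$. It therefore overstates the cost of a small noise by an unbounded factor.

\section{Application}\label{sec:app}

\subsection{Random walk proposals on log-concave targets}

We now evaluate the inefficiency for a class of targets that need not factorize. The proofs are in Appendix~2.

\begin{assumption}\label{as:rw}
For some $K\ge1$, the target is $\pi\propto e^{-U}$ on $\mathbb{R}^d$, where $U$ is smooth and $I\preceq\nabla^2U\preceq KI$. The proposal is $\vartheta=\theta+\epsilon\xi$, where $\xi\sim\mathcal N(0;I)$ and $\epsilon^2d\le K$. The noise distribution $g$ does not depend on $\theta$, and $E(W^2)\le K$.
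\end{assumption}

With independent $W,W'\sim g$ and $N\sim\mathcal N(0;1)$, put
\[
l^2=\epsilon^2\pi(|\nabla U|^2),\qquad A(s)=E\min(W,e^sW'),\qquad a=E\{A(lN-l^2/2)\}.
\]
Let $L=\Delta-\nabla U\cdot\nabla$ be the generator of the Langevin diffusion. For Lipschitz $h$, let $f$ be the centred solution in $L^2(\pi)$ of $-Lf=h$, and put $b=\nabla U\cdot\nabla f$.

\begin{theorem}\label{th:rw}
Under Assumption~\ref{as:rw}, if $h$ is $1$-Lipschitz, then
\[
\Big|\frac{\epsilon^2a}{4}\,\pi(h^2)\IF(h,Q)-\pi(|\nabla f|^2)\Big|\le C\epsilon\{1+\pi(b^2)^{1/2}\},
\]
where $C$ depends only on $K$.
\end{theorem}

The theorem also covers $Q_\ex$, by taking $W=1$. For a fixed target and noise, $a\to A(0)=\pi_\z(\varrho_\z)$ as $\epsilon\to0$, so
\[
\IF(h,Q)/\IF(h,Q_\ex)\to1/\pi_\z(\varrho_\z).
\]
The last term of \eqref{eq:old} stays bounded, by Remark~\ref{rem:old}, \eqref{eq:two} and \eqref{eq:acc} below. Hence $\IF(h,Q^*)/\IF(h,Q)\to1$, as \citet[Section~3.5]{D15} anticipated.

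\subsection{Optimizing the computing time}

Let $h_i(\theta)=\theta_i-\pi(\theta_i)$, with corresponding $f_i$ and $b_i$. The total asymptotic variance for the posterior mean is $\mathrm{AV}=\sum_i\pi(h_i^2)\IF(h_i,Q)$. Following \citet{P12}, we take the cost of an iteration to be proportional to $\sigma^{-2}$, so that the computing time is $\mathrm{CT}=\mathrm{AV}/\sigma^2$. Let $\sigma_0\approx1.81$ be the maximizer of $\sigma^4\Phi(-\sigma)$.

\begin{corollary}\label{cor:opt}
Suppose that Assumption~\ref{as:gauss} holds.
\begin{enumerate}
\item Under Assumption~\ref{as:rw}, with an implied constant depending only on $K$,
\begin{equation}\label{eq:AV}
\mathrm{AV}=\frac{2\sum_i\pi(|\nabla f_i|^2)}{\epsilon^2\,\Phi\{-(l^2+2\sigma^2)^{1/2}/2\}}\,\{1+O(\epsilon)\}.
\end{equation}
If $\pi$ is a product, then this holds for each coordinate separately.
\item Consider smooth targets with $I\preceq\nabla^2U\preceq KI$, where $K$ is fixed and $d\to\infty$. A sequence of choices of $(\epsilon,\sigma)$ satisfies $\mathrm{CT}/\inf_{\epsilon,\sigma>0}\mathrm{CT}\to1$ if and only if $\sigma\to\sigma_0$ and $l\to\surd2\,\sigma_0\approx2.56$.
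\end{enumerate}
\end{corollary}

The optimal values are those that \citet{S15} obtained from the expected squared jump distance and from a diffusion limit for product targets. Dividing \eqref{eq:AV} by its value at $\sigma=0$ shows that the relative inefficiency is asymptotic to
\[
\Phi(-l/2)\big/\Phi\{-(l^2+2\sigma^2)^{1/2}/2\},
\]
which is the limit suggested in \citet[Section~3.6]{D15}. At the optimum it equals $2.86$, whereas \eqref{eq:old} gives $5.0$. The constant in \eqref{eq:AV} is not explicit, so Corollary~\ref{cor:opt} does not prescribe $\sigma$ for a particular small $d$. In that case Corollary~\ref{cor:bounds} still applies.

\section*{Appendix 1}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
An antisymmetric $J(\theta,\vartheta)$ in $L^2(c)$ is a flow if and only if $[J,Du]=\pi(hu)$ for all bounded $u(\theta)$. By \eqref{eq:var} and scaling, $V(h,Q_\av)$ is the smallest constant $V$ such that $\pi(hu)^2\le V[Du,Du]$ for all such $u$. It is therefore finite if and only if $Du\mapsto\pi(hu)$ defines a bounded functional on $\mathcal G$, and it is then the squared norm of this functional. The Riesz theorem gives $F$. For any flow $J$, the difference $J-F$ is orthogonal to $\mathcal G$.
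\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Norms and conditional expectations refer to $m$, which is concentrated on $(0,\infty)^2$. Write $P=E(\cdot\mid w)$ and $P'=E(\cdot\mid w')$. For $y>0$ and $W\sim g$,
\[
\min(w,y)\ge\min(w,1)\min(1,y),\qquad E\min(W,y)\le\min(1,y).
\]
Taking $y=rw'$, we obtain
\begin{equation}\label{eq:minor}
m(\rd w\mid w')=\frac{\min(w,y)g(\rd w)}{E\min(W,y)}\ge(1-\delta)\nu(\rd w).
\end{equation}
Similarly, $m(\rd w'\mid w)\ge(1-\delta')\nu'(\rd w')$. We use these minorizations twice.

First, let $u_1=u-\nu(u)$. Then $P'u_1$ is the integral of $u_1$ against $m(\cdot\mid w')-(1-\delta)\nu$. This measure is non-negative, has mass $\delta$ and is at most $m(\cdot\mid w')$. By the Cauchy--Schwarz inequality, $(P'u_1)^2\le\delta P'(u_1^2)$. Hence
\begin{equation}\label{eq:cond}
E\{\var(u\mid w')\}\ge(1-\delta)\|u-\nu(u)\|^2,\qquad E\{\var(v\mid w)\}\ge(1-\delta')\|v-\nu'(v)\|^2,
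\end{equation}
where the second inequality follows by symmetry.

Second, adding constants does not affect \eqref{eq:edge}, so assume that $u$ and $v$ have mean zero under $m$. The operator $PP'$ is self-adjoint and positive on functions of $w$. By the two minorizations, it multiplies the oscillation of a function by at most $\delta\delta'$. It also preserves the mean, so $\langle u,(PP')^nu\rangle\le C_u(\delta\delta')^n$ for some $C_u<\infty$. If $\|u\|=1$, then Jensen's inequality for the spectral measure gives $\|P'u\|^{2n}\le\langle u,(PP')^nu\rangle$. Letting $n\to\infty$ shows that $\|P'u\|^2\le\delta\delta'\|u\|^2$, and thus $|\langle u,v\rangle|\le(\delta\delta')^{1/2}\|u\|\|v\|$.

Put $G=u+v$. The inequality
\[
2(\delta\delta')^{1/2}\|u\|\|v\|\le\frac{\delta(1+\delta')}{1+\delta}\|u\|^2+\frac{\delta'(1+\delta)}{1+\delta'}\|v\|^2
\]
now gives
\[
\|G\|^2\ge(1-\delta\delta')\Big(\frac{\|u\|^2}{1+\delta}+\frac{\|v\|^2}{1+\delta'}\Big).
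\]
On the other hand, $\|G\|^2=\langle PG,u\rangle+\langle P'G,v\rangle$, so
\[
\|G\|^4\le\{(1+\delta)\|PG\|^2+(1+\delta')\|P'G\|^2\}\Big(\frac{\|u\|^2}{1+\delta}+\frac{\|v\|^2}{1+\delta'}\Big).
\]
Together these yield $(1-\delta\delta')\|G\|^2\le(1+\delta)\|PG\|^2+(1+\delta')\|P'G\|^2$, which rearranges to
\[
\|G\|^2\ge\frac{\|G\|^2-\|P'G\|^2}{1+\delta}+\frac{\|G\|^2-\|PG\|^2}{1+\delta'} .
\]
The numerators are $E\{\var(u\mid w')\}$ and $E\{\var(v\mid w)\}$, so \eqref{eq:cond} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poinc}]
Under $c$ we have $0<r<\infty$ almost everywhere. Given $(\theta,\vartheta)$, the distribution of $(w,w')$ is $m$, with $g=g_\theta$ and $g'=g_\vartheta$. Bound the conditional second moment below by the conditional variance, which does not involve $J$, and apply Lemma~\ref{lem:edge} to $u(\theta,\cdot)$ and $\pm u(\vartheta,\cdot)$. Let $k(\theta)$ be the mean of $u(\theta,\cdot)$ under the measure $\nu$ associated with $g_\theta$. By the symmetry of $c$ and the identity $1-\lambda=(1-\delta)/(1+\delta)$, we obtain the lower bound $\mu\{(1-\lambda)(u-k)^2\}$. Since $k$ and $\lambda$ depend only on $\theta$, this is at least $\mu\{(1-\lambda)(u^\circ)^2\}$.
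\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We begin with (i). Bounded functions are dense in $\mathcal H$, because $u\mapsto u^\circ$ preserves boundedness. For bounded $u\in\mathcal H$, Proposition~\ref{prop:poinc} with the minus sign gives $S(u)\ge\mu\{(1-\lambda)u^2\}$. With the plus sign it gives
\[
S(u)\le[Du,Du]=2\mu(u^2)-\frac12\int\{u(x)+u(x')\}^2\rd c\le\mu\{(1+\lambda)u^2\}.
\]
This proves (i). As $\lambda<1$ everywhere, neither $1$ nor $-1$ is an eigenvalue of $T$.

Restricting \eqref{eq:var} to functions of $\theta$ shows that $V(h,Q)\ge V(h,Q_\av)$. We may therefore assume that the latter is finite. Let $J$ be a flow. By \eqref{eq:av} and \eqref{eq:eta}, $\eta_J$ is in $L^1(\mu)$ and has conditional mean zero given $\theta$. For bounded $u(\theta,w)$, the antisymmetry of $J$ gives $\bpi(hu)=[J,Du]+\mu(\eta_Ju)$. Consequently,
\begin{equation}\label{eq:square}
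2\bpi(hu)-[Du,Du]=[J,J]+2\mu(\eta_Ju^\circ)-[Du-J,Du-J].
\end{equation}
Apply Proposition~\ref{prop:poinc} to the last term, and use $2\eta_Ju^\circ-(1-\lambda)(u^\circ)^2\le\eta_J^2/(1-\lambda)$. Taking the supremum over $u$, we find
\begin{equation}\label{eq:upper}
V(h,Q)\le[J,J]+\mu\{\eta_J^2/(1-\lambda)\}.
\end{equation}
With $J=F$, this is the upper bound in \eqref{eq:two}.

Now take $J=F$ in \eqref{eq:square}, replace $u$ by $u+u_0$, and maximize over bounded $u_0(\theta)$. The functions $F-Du_0$ are dense in $\mathcal G$, so
\begin{equation}\label{eq:sup}
V(h,Q)=V(h,Q_\av)+\sup_{u\ \mathrm{bounded}}\{2\mu(\eta u)-S(u)\}.
\end{equation}
By Jensen's inequality, $h/\varrho_Q-\eta=\int\widetilde Q(\cdot,\rd x')F$ lies in $L^2(\mu)$. Hence $\eta\in L^2(\mu)$ if and only if $\bpi(h^2/\varrho_Q)<\infty$. If this fails, then taking $u$ to be truncations of $\eta/2$ and using $S(u)\le2\mu(u^2)$ shows that the supremum is infinite.

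Otherwise $\eta\in\mathcal H$. The expression in braces is continuous in $u$ and unchanged when $u$ is replaced by $u^\circ$, so the supremum may be taken over $\mathcal H$. The choice $u=\eta/(1+\lambda)$, together with (i), gives the lower bound in \eqref{eq:two}. By \eqref{eq:var}, the supremum equals $\int(1-t)^{-1}e(\eta,T)(\rd t)$, and the spectral measure has no atoms at $\pm1$. The partial sums $\sum_{n<k}t^n$ converge to $(1-t)^{-1}$, monotonically on $[0,1)$ and boundedly on $(-1,0)$. This proves \eqref{eq:main}.

For (iii), let $\pi$ be uniform on $\{1,2,3,4\}$. For large $n$, put
\[
M=n^2,\qquad p=\delta/(M-1),\qquad y=(1-Mp)/(1-p).
\]
Let $W_1=W_4=1$. Let $W_2$ equal $M$ with probability $p$ and $y$ otherwise. Let $W_3$ equal $1/M$ with probability $Mp$ and $1/y$ otherwise. These variables have mean one, and $\delta(2)=\delta(3)=\delta$. Take $q(i,j)$ to be a small constant times $a_{ij}$, where
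\[
a_{12}=a_{21}=a_{34}=a_{43}=n,\qquad a_{23}=1,\qquad a_{32}=M,
\]
and the other entries vanish. Take $h\propto(1,0,0,-1)$. Rescaling $q$ or $h$ multiplies $V(h,Q)$, $V(h,Q_\av)$ and $\mu(\eta^2)$ by a common factor. We may thus compute as if $\pi(i)q(i,j)=a_{ij}$ and $\pi h=(1,0,0,-1)$.

For $i=2,3$, write $i^+$ and $i^-$ for the states with the larger and smaller noise value. As $n\to\infty$,
\begin{gather*}
c(1,2^-),\ c(3^+,4)\to\infty,\qquad c(1,2^+),\ c(2^+,3^-),\ c(3^-,4)\to0,\\
c(2^-,3^+)\to(1-\delta)^2,\qquad c(2^+,3^+),\ c(2^-,3^-)\to\delta(1-\delta).
\end{gather*}
The only flow is $F(i,i+1)=1/c_\av(i,i+1)$, so $V(h,Q_\av)\to1/(1-\delta^2)$. Using multiples of the indicator of $\{1,2^-,3^-\}$ in \eqref{eq:var} gives $\liminf V(h,Q)\ge(1-\delta)^{-2}$.

At $2^+$ and $3^-$, the mass of $\mu$ tends to $\delta(1-\delta)$, and that of $|\eta|\mu$ tends to $\delta/(1+\delta)$. At $2^-$ and $3^+$, the mass of $|\eta|\mu$ has the same limit because $\eta\in\mathcal H$, while that of $\mu$ diverges. Also $\eta=0$ at $1$ and $4$. Therefore
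\[
\mu(\eta^2)\to\frac{2\delta}{(1+\delta)^2(1-\delta)},\qquad
\liminf\{V(h,Q)-V(h,Q_\av)\}\ge\frac{2\delta}{(1+\delta)(1-\delta)^2}.
\]
The ratio in (iii) thus has lower limit at least $(1+\delta)/(1-\delta)$. By \eqref{eq:main} and (i), it is at most $1/(1-\|T\|)\le(1+\delta)/(1-\delta)$. Both limits follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Part 1 follows from \eqref{eq:var} and \eqref{eq:upper}. For Part 2, $|\mathcal C_{2k+1}|\le1$ on $[-1,1]$, so
\[
|(1-t)^{-1}-p_k(t)|\le(1-t)^{-1}/\mathcal C_{2k+1}(1/\bar\lambda),\qquad |t|\le\bar\lambda .
\]
Integrate this against $e(\eta,T)$, which is supported on $[-\bar\lambda,\bar\lambda]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Let $\sigma\le1$, $B\sim\mathcal N(-\sigma^2;2\sigma^2)$ and $B_-=\max(-B,0)$. Exchanging the two noise variables when $r<1$, we obtain $\alpha_\av=(1-k)\alpha_\ex$, where
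\[
k=E\{(1-e^{|\log r|+B})_+\}\le E(B_-)=O(\sigma).
\]
By Fubini's theorem,
\[
R=\frac12\iint kF_0^2c_0=E\int_0^{B_-}e^{t+B}\,\Omega(t)\,\rd t .
\]
Letting $Du\to F_0$ in \eqref{eq:var} gives $V(h,Q_\av)\ge V(h,Q_\ex)+R$. The function $J=F_0/(1-k)$ is a flow, and $[J,J]=V(h,Q_\ex)+\{1+O(\sigma)\}R$. By Lemma~\ref{lem:flow},
\[
\IF(h,Q_\av)-\IF(h,Q_\ex)=\{2+O(\sigma)\}R,\qquad F\to F_0\ \text{ in }L^2(c_0).
\]
Since $\Omega$ is bounded and $\Omega(0+)=0$, we have $R=o(\sigma)$. If $\Omega(t)/t\to\omega$, then dominated convergence and $E(B_-^2)/\sigma^2\to1$ give $R/\sigma^2\to\omega/2$.

As $\lambda\to0$, it remains by \eqref{eq:two} to show that $\mu(\eta^2)/\sigma^2\to\pi(h_\downarrow^2/\varrho_\ex)<\infty$. Write $w=\exp(\sigma^2/2+\sigma y)$, so that $y$ is standard normal under $\pi_\z$. Then $\alpha_w=E\min\{1,re^{\sigma(N-y)-\sigma^2}\}$, where $N$ is standard normal. The function $t\mapsto\min(1,re^t)$ differs from $\alpha_\ex$ by at most $\alpha_\ex|t|e^{|t|}$ and is at least $\alpha_\ex e^{-|t|}$. For $r\ne1$, its derivative at zero is $\alpha_\ex\mathbb I(r<1)$. Thus, for an absolute constant $C$,
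\begin{gather*}
(\alpha_\av-\alpha_w)/\sigma\to y\,\alpha_\ex\mathbb I(r<1),\qquad |\alpha_\av-\alpha_w|\le C\sigma e^{2|y|}\alpha_\ex,\\
\varrho_Q\to\varrho_\ex,\qquad \varrho_Q\ge e^{-|y|}\varrho_\ex/C .
\end{gather*}
For $G\in L^2(c_0)$, the Cauchy--Schwarz inequality gives
\[
\frac1{\sigma^2\varrho_Q}\Big\{\int q\,(\alpha_\av-\alpha_w)G\,\rd\vartheta\Big\}^2\le C^3e^{5|y|}\int q\,\alpha_\ex G^2\,\rd\vartheta .
\]
With $G=F-F_0$, this shows that $F$ may be replaced by $F_0$ in the last expression of \eqref{eq:eta}. With $G=F_0$, it supplies a dominating function, and the limit follows.
\end{proof}

\section*{Appendix 2}

Here $C$ denotes constants depending only on $K$. The expectation $E$ and norm $\|\cdot\|$ refer to independent $\theta\sim\pi$ and $\xi\sim\mathcal N(0;I)$, while $E_\xi$ integrates over $\xi$ only. We write $|\cdot|$ for the Euclidean or Frobenius norm.

We use three standard consequences of $\nabla^2U\succeq I$ \citep[Chapters~3 and~4]{BGL14}. The Poincar\'e inequality $\var_\pi(u)\le\pi(|\nabla u|^2)$ holds. The semigroup $e^{tL}$ multiplies Lipschitz constants by at most $e^{-t}$. Finally, on the domain of $L$,
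\begin{equation}\label{eq:boch}
\pi\{(Lu)^2\}=\pi(|\nabla^2u|^2+\nabla u\cdot\nabla^2U\,\nabla u).
\end{equation}
For $1$-Lipschitz $h$, it follows that $\pi(h^2)\le1$, and that $f=\int_0^\infty e^{tL}h\,\rd t$ satisfies $|\nabla f|\le1$ and $\pi(|\nabla^2f|^2)\le1$. By elliptic regularity, $f$ is twice continuously differentiable, and $\Delta f=b-h$. Integration by parts gives $\pi(hf)=\pi(|\nabla f|^2)$ and $\pi(|\nabla U|^2)=\pi(\Delta U)\in[d,Kd]$.

\begin{proof}[Proof of Theorem~\ref{th:rw}]
We evaluate both sides of \eqref{eq:trial}. Put $\gamma=\pi(|\nabla f|^2)\le1$ and $\beta=1+\|b\|$, so that $\epsilon\beta\le C$. Let $s=U(\theta)-U(\vartheta)$. Then $\alpha_\av=A(s)$ and $\alpha_w=E\min(1,e^sW/w)$. Both are Lipschitz functions of $s$, and their right derivatives satisfy
\[
0\le\alpha_w'\le\alpha_w,\qquad 0\le A'\le A\le\min(1,e^s).
\]
Write $\varrho(\theta)=E_\xi A(s)$. As $|\nabla U(\vartheta)-\nabla U(\theta)|\le K\epsilon|\xi|$, the function $\varrho$ is $C$-Lipschitz.

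\emph{Step 1: lower bounds on acceptance.} By the Cauchy--Schwarz inequality,
\[
1=(EW)^2\le E\{\min(W,1)\}E\{W\max(W,1)\},
\]
so $1-\delta\ge1/(1+K)$. As in \citet{A24}, we have $s\ge-\epsilon\xi\cdot\nabla U(\theta)-K\epsilon^2|\xi|^2/2$. Given $|\xi|$, the first term is non-negative with probability at least $1/2$, so Jensen's inequality gives $\varrho_\ex\ge e^{-K^2/2}/2$. Also
\[
A(s)\ge(1-\delta)^2\min(1,e^s),\qquad \varrho_Q\ge\varrho_\ex\varrho_\z,\qquad \varrho_\z(w)\ge(1-\delta)\min(1,1/w).
\]
Since $l\le K$, it follows that
\begin{equation}\label{eq:acc}
\varrho_\ex,\ \varrho,\ a,\ 1-\lambda\ \ge1/C,\qquad \pi_\z(1/\varrho_\z),\ \bpi(h^2/\varrho_Q)\le C .
\end{equation}

\emph{Step 2: concentration of $\varrho$.} We prove a quantitative form of the Gaussian approximation to $s$ introduced by \citet{RGG97}. Write $s=-\epsilon\xi\cdot\nabla U(\theta)-R$. Since $|\nabla_\xi R|\le K\epsilon^2|\xi|$, the Gaussian Poincar\'e inequality gives $\|R-E_\xi R\|\le C\epsilon$. With $U_t(\theta)=E_\xi U(\theta+t^{1/2}\xi)$, the heat equation gives
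\[
E_\xi R=\frac12\int_0^{\epsilon^2}\Delta U_t\,\rd t .
\]
For $0<t\le\epsilon^2$, we have $0\preceq\nabla^2U_t\preceq KI$ and $|\nabla U_t-\nabla U|\le C$, so \eqref{eq:boch} gives $\|LU_t\|\le Cd^{1/2}$. Therefore
\[
\|\Delta U_t-|\nabla U|^2\|\le\|LU_t\|+\|\nabla U\cdot(\nabla U_t-\nabla U)\|\le Cd^{1/2}.
\]
The Poincar\'e inequality also gives $\var_\pi(|\nabla U|^2)\le Cd$. As $l\ge\epsilon d^{1/2}$, we conclude that
\[
\|E_\xi R-l^2/2\|\le C\epsilon,\qquad \big\|\epsilon|\nabla U|-l\big\|\le\big\|\epsilon^2|\nabla U|^2-l^2\big\|/l\le C\epsilon .
\]
The variable $N=-\xi\cdot\nabla U(\theta)/|\nabla U(\theta)|$ is standard normal and independent of $\theta$, and we have shown that $\|s-(lN-l^2/2)\|\le C\epsilon$. Since $A$ is $1$-Lipschitz,
\begin{equation}\label{eq:conc}
\|\varrho-a\|\le C\epsilon .
\end{equation}

Now let $v$ be either $\nabla f$ or $\nabla f/\varrho$, evaluated at $\theta$. Gaussian integration by parts gives
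\[
E_\xi\{A(s)(\xi\cdot v)^2\}=\varrho|v|^2-\epsilon E_\xi[A'(s)\{v\cdot\nabla U(\vartheta)\}(\xi\cdot v)].
\]
Since $|v\cdot\nabla U(\vartheta)|\le C\{|b(\theta)|+\epsilon|\xi|\}$,
\begin{equation}\label{eq:second}
E\{A(s)(\xi\cdot v)^2\}\le\pi(\varrho|v|^2)+C\epsilon\beta .
\end{equation}

\emph{Step 3: the lower bound.} Taylor's formula gives
\[
f(\vartheta)-f(\theta)=\epsilon\xi\cdot\nabla f(\theta)+\epsilon^2\int_0^1(1-t)\,\xi\cdot\nabla^2f(\theta+t\epsilon\xi)\xi\,\rd t .
\]
By log-concavity, $\pi(\theta)A(s)\le\min\{\pi(\theta),\pi(\vartheta)\}\le\pi(\theta+t\epsilon\xi)$. Translating $\theta$ for each fixed $\xi$, we obtain
\[
E[A(s)\{\xi\cdot\nabla^2f(\theta+t\epsilon\xi)\xi\}^2]\le\pi\{(\Delta f)^2+2|\nabla^2f|^2\}\le C\beta^2 .
\]
Minkowski's inequality, \eqref{eq:conc} and \eqref{eq:second} now give $[Df,Df]\le\epsilon^2(a\gamma+C\epsilon\beta)/2$. Taking $u=2f/(\epsilon^2a)$ in \eqref{eq:trial}, we find
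\begin{equation}\label{eq:low}
V(h,Q)\ge2(\gamma-C\epsilon\beta)/(\epsilon^2a).
\end{equation}

\emph{Step 4: a flow.} We construct a flow by differentiating the density $c_\av$. A related differentiation of a smoothing kernel is used in the preprint arXiv:2612.42881 to transfer Poincar\'e inequalities from diffusions to Markov chains.

From now on $v=\nabla f/\varrho$, which is bounded and locally Lipschitz. Let $B=1+|h|+|b|$. This function grows at most linearly, and
\[
\|B\|\le2\beta,\qquad |\dv v|+|v\cdot\nabla U|\le CB .
\]
Define $G$ by $c_\av G=\dv_\theta\{c_\av(\theta,\vartheta)v(\theta)\}$, with $\vartheta$ held fixed. Almost everywhere,
\[
G(\theta,\vartheta)=\epsilon^{-1}\xi\cdot v(\theta)+\dv v(\theta)-\{1-A'(s)/A(s)\}\,v(\theta)\cdot\nabla U(\theta).
\]
The field $c_\av v$ and its divergence have Gaussian decay, so $\int c_\av G\,\rd\theta=0$. Testing against smooth compactly supported functions of $\theta$ also shows that
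\[
\int c_\av G\,\rd\vartheta=\dv(\pi\varrho v)=\pi Lf=-\pi h .
\]
Put $J(\theta,\vartheta)=G(\vartheta,\theta)-G(\theta,\vartheta)$. By the symmetry of $c_\av$, we have $\int c_\av J\,\rd\vartheta=\pi h$. By \eqref{eq:conc} and \eqref{eq:second},
\begin{equation}\label{eq:energy}
[J,J]\le2E\{A(s)G^2\}\le2\epsilon^{-2}\{\pi(|\nabla f|^2/\varrho)+C\epsilon\beta\}\le2(\gamma+C\epsilon\beta)/(\epsilon^2a).
\end{equation}
In particular, $J$ is a flow.

\emph{Step 5: the residual.} We have $J=-\epsilon^{-1}\xi\cdot\{v(\theta)+v(\vartheta)\}+J_1$, where $|J_1|\le C\{B(\theta)+B(\vartheta)\}$. Gaussian integration by parts removes the factor $\epsilon^{-1}$:
\[
\epsilon^{-1}E_\xi[\alpha_w\,\xi\cdot\{v(\theta)+v(\vartheta)\}]
=E_\xi[\alpha_w\dv v(\vartheta)-\alpha_w'\nabla U(\vartheta)\cdot\{v(\theta)+v(\vartheta)\}].
\]
Hence $|E_\xi(\alpha_wJ)|\le E_\xi(\alpha_wH)$, where $H=C\{B(\theta)+B(\vartheta)+\epsilon|\xi|\}$. By the Cauchy--Schwarz inequality, $\{E_\xi(\alpha_wJ)\}^2/\varrho_Q\le E_\xi(\alpha_wH^2)$. Integrating against $\bpi$, and using \eqref{eq:acc} and the symmetry of $c_\av$, we obtain
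\[
\mu(\eta_J^2)\le2\bpi(h^2/\varrho_Q)+2E\{A(s)H^2\}\le C\beta^2\le C\beta/\epsilon .
\]
With \eqref{eq:trial}, \eqref{eq:acc} and \eqref{eq:energy}, this gives $V(h,Q)\le2(\gamma+C\epsilon\beta)/(\epsilon^2a)$. The theorem follows from this bound, \eqref{eq:low} and the identity $\pi(h^2)\IF(h,Q)=2V(h,Q)-\pi(h^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Under Assumption~\ref{as:gauss}, $a=E\min(1,e^X)$, where $X\sim\mathcal N(-\tau^2/2;\tau^2)$ and $\tau^2=l^2+2\sigma^2$. Thus $a=2\Phi(-\tau/2)$.

Integration by parts gives $\pi(h_i\partial_iU)=1$ and $\pi\{(\partial_iU)^2\}\le K$, so $\pi(h_i^2)\ge1/K$. It also gives $\pi(h_i^2)=\pi(\partial_if_i)$, so $K^{-2}\le\pi(|\nabla f_i|^2)\le1$. For a unit vector $y$, the function $\sum_iy_ih_i$ is $1$-Lipschitz, and hence so is $\sum_iy_if_i$. The matrix with columns $\nabla f_i$ therefore has operator norm at most one. It follows that
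\[
\sum_ib_i^2\le|\nabla U|^2,\qquad \sum_i\|b_i\|\le K^{1/2}d .
\]
Summing Theorem~\ref{th:rw} over $i$ proves \eqref{eq:AV}. For a product target, $f_i$ depends only on $\theta_i$, so $\|b_i\|^2\le K$ for each $i$. This proves Part 1.

For Part 2, we first exclude extreme tunings. Bounding a minimum by a geometric mean and using strong convexity gives
\[
\pi(\theta)A(s)\le e^{-\sigma^2/4}\{\pi(\theta)\pi(\vartheta)\}^{1/2}
\le e^{-\sigma^2/4-\epsilon^2|\xi|^2/8}\,\pi(\theta+\epsilon\xi/2).
\]
Hence $[Dh_i,Dh_i]\le\epsilon^2e^{-\sigma^2/4}(1+\epsilon^2/4)^{-d/2-1}/2$ for all $\epsilon$ and $\sigma$. Put $t=\epsilon^2d$. Using multiples of $h_i$ in \eqref{eq:var}, and then Bernoulli's inequality, we obtain for $d\ge4$
\[
1+\IF(h_i,Q)\ge\frac{2\pi(h_i^2)}{[Dh_i,Dh_i]}\ge\frac{4d}K\,e^{\sigma^2/4}\,\frac{(1+t/16)^2}t\ge\frac dK .
\]
If also $d\ge2K$, then
\[
\frac{\mathrm{CT}}{d^2}\ge\frac2{K^2}\,\frac{e^{\sigma^2/4}}{\sigma^2}\,\frac{(1+t/16)^2}t .
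\]
The right-hand side has compact sublevel sets in $(0,\infty)^2$, and $t\le l^2\le Kt$. By Part 1, $\mathrm{CT}/d^2$ is bounded when $l=\sigma=1$. All asymptotically optimal choices of $(l,\sigma)$ therefore eventually lie in a fixed compact subset of $(0,\infty)^2$.

On any such set, Assumption~\ref{as:rw} holds with a larger $K$, and $\epsilon=O(d^{-1/2})$. By Part 1, uniformly on the set,
\[
\mathrm{CT}=\frac{2\pi(|\nabla U|^2)\sum_i\pi(|\nabla f_i|^2)}{l^2\sigma^2\,\Phi\{-(l^2+2\sigma^2)^{1/2}/2\}}\,\{1+o(1)\}.
\]
The numerator does not depend on the tuning. For fixed $l^2+2\sigma^2$, the denominator is uniquely maximized at $l^2=2\sigma^2$, where it equals $2\sigma^4\Phi(-\sigma)$. This function is strictly log-concave, with unique maximizer $\sigma_0$, and Part 2 follows.
\end{proof}

\end{document}
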